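# Estimating the Risk of the Best Linear Predictor from Fewer Examples than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the risk of the best linear predictor in dimension $d$ can be estimated from $o(d)$ labeled examples, which are too few to find a useful predictor. This was known for least squares and for well-specified Gaussian models. We show that it is possible for every convex Lipschitz loss, with arbitrary labels and any unknown feature distribution whose projections are subexponential. For predictors of norm at most $B$ and accuracy $\varepsilon$, it suffices to have $O_{B,\varepsilon}(d^{1-1/K})$ examples, where $K=\exp(\mathrm{poly}(B/\varepsilon))$. For the hinge loss we prove that $K$ must be exponential in a power of $B$. For classification error under Gaussian features we find a sharp threshold $C_*\approx2.09$, given in closed form. The error of the best halfspace can be approximated within the factor $C_*$, up to any fixed additive error, from $d^{1-\Omega(1)}$ examples, whereas every smaller factor requires more than $d/4$. Finally, we show that halfspaces can be tested from $o(d)$ random examples under every isotropic log-concave distribution.

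## I. Introduction

Before paying for a large labeled data set, one would like to know whether the available features predict the label at all. The question arises in genetics, in medical studies, and wherever labels are expensive and features are many. The usual approach is to fit a model and validate it. With $d$ features this takes order $d$ examples, even for a noiseless linear classifier [2].

We consider estimating the *risk* of the best linear predictor without finding the predictor. Kong and Valiant [1] called this estimating learnability, and showed that $o(d)$ examples can suffice. Their regression results rely on the algebra of the squared loss. Their classification results assume Gaussian features and labels drawn from a logistic model. They left open whether the phenomenon extends to other losses and to classification without such a model.

In this paper, we answer this question with a *tree procedure*. We associate with the unknown distribution a constant number of vectors, indexed by rooted trees, whose span contains approximate iterates of population gradient methods. These vectors cannot be learned from $o(d)$ examples. However, the joint moments of the label and the projections onto these vectors can be estimated. The procedure minimizes a polynomial approximation of the risk using those moments alone.

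Our contributions concern two kinds of loss. For every convex Lipschitz loss, the procedure estimates the optimal risk from $O(d^{1-1/K})$ examples, with no model for the labels (Theorem 2). Here $K$ is exponential in a power of the norm bound, and we prove that this is unavoidable (Theorem 3). For classification error under Gaussian features, we determine the best approximation factor attainable from $o(d)$ examples (Theorems 4 and 5). It is
$$C_*=\frac{1}{4Q(\sqrt{2\ln2})}\approx2.09,$$
where $Q$ is the standard normal tail function.

We know of no earlier estimator with sublinear sample size for general convex losses, or for a constant-factor approximation of the agnostic error of halfspaces. The estimators closest to ours are those of [1]. They use statistics indexed by paths, which suffice when the gradient of the risk is affine. Nonlinear gradients lead to branching, and Theorem 3 shows that its cost is real.

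We write $\|w\|$ for the Euclidean norm, $|c|_1$ for the $\ell_1$ norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ for a random variable $Z$. The standard normal density is $\phi$, and $s_+=\max\{s,0\}$. The letter $A$ denotes a constant that may change between occurrences. It never depends on $d$, the sample size, or the unknown distribution. All procedures must succeed with probability at least $2/3$.

After a review of related work, Section II states the problem and Section III describes the procedure. Section IV analyzes it for convex losses, and Section V treats classification error. Section VI closes with open questions. The proofs are in the appendix.

### A. Related work

Estimation of the explained variance in high-dimensional linear models is studied in [1], [3], [4]. With known covariance, order $\sqrt d$ examples suffice. With unknown covariance, [1] obtains exponents below one that approach one as the accuracy improves. Moment methods have also been developed for generalized linear models [5] and for the optimal value of a contextual bandit [6].

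Our problem is related to property testing. With queries at chosen points, Gaussian halfspaces can be tested [7], even tolerantly [8], at a cost independent of $d$. From random examples, $\tilde O(\sqrt d)$ suffice under Gaussian [9] and rotation-invariant [10] distributions; see [11] for a relative-error variant. The testers of [9], [10] compare the norm of $\mathbb E[yx]$ with its value for a halfspace. They rely on rotation invariance, and they tolerate only errors polynomially smaller than the rejection distance. Without distributional assumptions, nearly $d$ examples are necessary [12].

Several of our tools have earlier sources. Tree expansions of iterative algorithms are standard in the analysis of message passing [13], [14]. Updates localized near the current decision boundary give error $O(\mathrm{opt})+\varepsilon$ in agnostic learning [15], [16], using at least order $d$ examples. We use such an update with a new weight function that yields the exact constant. Our lower bounds use hidden directions with matched moments [17], [18], the chain functions of oracle complexity [19], and the cavity method [20].

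## II. Formulation

We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is a fixed finite set. The distribution is unknown. We assume only that
$$\|\langle u,x\rangle\|_p\le p\,\|u\|\qquad\text{for all }u\in\mathbb R^d,\ p\ge1. \tag{1}$$
The loss $\ell(a,s)$ is 1-Lipschitz in $s$ and satisfies $|\ell(a,0)|\le1$ for each $a\in\mathcal Y$. For $B\ge1$ define
$$R(w,b)=\mathbb E\,\ell(y,\langle w,x\rangle+b),\qquad R^*_B=\min_{\|w\|\le B,\ |b|\le B}R(w,b).$$
The goal is to estimate $R^*_B$. Condition (1) allows $\|x\|$ to be of order $\sqrt d$, so the usual uniform convergence bound, of order $B\sqrt{d/n}$, says nothing when $n=o(d)$.

This formulation includes the following settings.

(i) (Surrogate losses.) The labels are $\pm1$, and $\ell$ is the hinge loss $(1-ys)_+$ or the logistic loss.

(ii) (Robust regression.) The labels lie in $[-1,1]$, and $\ell$ is the absolute, quantile or Huber loss. Rounding the labels to an $\varepsilon$-grid makes $\mathcal Y$ finite and changes every risk by at most $\varepsilon$.

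(iii) (Non-Gaussian features.) Condition (1) holds for $\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$ and for the uniform distribution on $\{\pm1\}^d$. It holds for every isotropic log-concave vector after division by an absolute constant $c_0\ge1$ [21].

## III. Tree procedure

The procedure has three parameters: a depth $T\ge1$, a scale $L\ge B+1$, and a precision $\eta\in(0,1]$.

### A. Polynomial approximation

Call $F:\mathbb R\to\mathbb R$ *regular* if it is $L$-Lipschitz and $|F(0)|\le L$. We use a form of a classical result on weighted approximation (see [22]).

**Lemma 1.** *There are an integer $2\le D\le\exp(O(L^2/\eta))$ and a number $H$, depending only on $L$ and $\eta$, with the following property. Every regular $F$ has a polynomial $P$ of degree at most $D$, whose coefficients have absolute sum at most $H$, such that*
$$\|(F-P)(\langle w,x\rangle+b)\|_2\le\eta/2$$
*whenever $\|w\|\le L$, $|b|\le L$ and $x$ satisfies (1).*

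### B. Tree vectors and their moments

Let $\mathcal T_0=\emptyset$. Let $\mathcal T_{k+1}$ consist of all tuples $\tau=(a;\tau_1,\dots,\tau_j)$ with $a\in\mathcal Y$, $0\le j\le D$ and $\tau_1,\dots,\tau_j\in\mathcal T_k$. Such a tuple is a tree with root label $a$ and subtrees $\tau_1,\dots,\tau_j$. The sets $\mathcal T_k$ increase with $k$. Define recursively
$$v_\tau=\mathbb E\Big[\mathbf 1\{y=a\}\,x\prod_{l=1}^j\langle v_{\tau_l},x\rangle\Big],\qquad M_\tau=\mathbb E\Big[\mathbf 1\{y=a\}\prod_{l=1}^j\langle v_{\tau_l},x\rangle\Big].$$

To estimate these quantities, give each node of the tree its own block of $m$ fresh examples. Working upward from the leaves, set
$$\hat v_\tau=\frac1m\sum_{i=1}^m\mathbf 1\{y_i=a\}\,x_i\prod_{l=1}^j\langle\hat v_{\tau_l},x_i\rangle,$$
where the sum runs over the block of the root. Repeated subtrees are estimated independently. Define $\hat M_\tau$ in the same way without the factor $x_i$. Let $\hat G_{\tau\tau'}$ be the inner product of independent estimates of $v_\tau$ and $v_{\tau'}$.

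We compute $\hat M_\tau$ for $\tau\in\mathcal T_{T+1}$ and $\hat G_{\tau\tau'}$ for $\tau,\tau'\in\mathcal T_T$. Each of these statistics uses at most
$$K=D^{T+1}$$
blocks.

**Lemma 2.** *The statistics $\hat M_\tau$ and $\hat G_{\tau\tau'}$ are unbiased for $M_\tau$ and $\langle v_\tau,v_{\tau'}\rangle$. Their variances are at most $A\max\{1/m,\ d^{K-1}/m^K\}$.*

When $m\ll d$, the error of $\hat v_\tau$ can be much longer than $v_\tau$. It is nevertheless small in each fixed direction, and that is enough for the scalar statistics.

### C. Minimization

For $c\in\mathbb R^{\mathcal T_T}$ write $w_c=\sum_\tau c_\tau v_\tau$. Let $P_a$ be the polynomial that Lemma 1 assigns to $\ell(a,\cdot)$. By Taylor expansion at $b$, the quantities
$$\hat R(c,b)=\sum_{a\in\mathcal Y}\sum_{j=0}^D\frac{P_a^{(j)}(b)}{j!}\sum_{\tau_1,\dots,\tau_j\in\mathcal T_T}c_{\tau_1}\cdots c_{\tau_j}\,\hat M_{(a;\tau_1,\dots,\tau_j)},\qquad \hat G(c)=\sum_{\tau,\tau'}c_\tau c_{\tau'}\hat G_{\tau\tau'}$$
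are unbiased for $\mathbb E\,P_y(\langle w_c,x\rangle+b)$ and $\|w_c\|^2$. Put $\Lambda_0=1$ and $\Lambda_{k+1}=L(\Lambda_k+|\mathcal Y|H\Lambda_k^D)$. The *tree procedure* outputs
$$\hat R=\min\big\{\hat R(c,b):\ |c|_1\le\Lambda_T,\ |b|\le B,\ \hat G(c)\le B^2+\eta\big\}. \tag{2}$$
The statistics take at most $And$ arithmetic operations to compute. The size of problem (2) depends on neither $d$ nor $n$.

## IV. Performance analysis

### A. General guarantee

Let $U_k$ be the set of vectors $\sum_{\tau\in\mathcal T_k}c_\tau v_\tau$ with $|c|_1\le\Lambda_k$. Then $U_0=\{0\}$, and $\alpha U_k\subseteq U_{k+1}$ whenever $|\alpha|\le L$.

**Theorem 1** (Any Lipschitz loss). *With $n=Ad^{1-1/K}$ examples, with probability at least $2/3$,*
$$R^*_B-3\eta\ \le\ \hat R\ \le\ \min\{R(w,b):\ w\in U_T,\ \|w\|\le B,\ |b|\le B\}+2\eta .$$

It remains to show that $U_T$ contains a good predictor. The next lemma says that the sets $U_k$ can follow a population gradient method.

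**Lemma 3.** *Let $w\in U_k$ with $\|w\|\le L$, and let $F(a,\cdot)$ be regular for each $a$. There is a vector $w^+$ with*
$$\big\|w^+-w-\mathbb E[F(y,\langle w,x\rangle)\,x]\big\|\le\eta$$
*such that $\alpha w^+\in U_{k+1}$ for all $|\alpha|\le L$.*

The procedure never executes these steps. Hence $F$ may depend on the unknown distribution, and even on the optimal predictor.

### B. Convex losses

**Theorem 2** (Upper bound, convex loss). *Suppose that $\ell(a,\cdot)$ is convex for each $a$, and let $\varepsilon\in(0,1)$. There is $K\le\exp(O(B^5/\varepsilon^4))$ such that the tree procedure estimates $R^*_B$ to within $\varepsilon$ from $Ad^{1-1/K}$ examples, under every distribution satisfying (1).*

For fixed $B$ and $\varepsilon$, this saves a power of $d$ over learning. The power is exponentially small because the size of a tree can grow geometrically with its depth. No estimator avoids such a loss.

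**Theorem 3** (Lower bound, hinge loss). *Let $T\ge1$ be an integer and $B\ge3\cdot10^6\,T^{5/2}$. For the hinge loss and all sufficiently large $d$, any procedure that distinguishes $R_B^*\le0.03$ from $R^*_B\ge0.99$ under (1) needs more than $d^{\,1-2^{-T}}$ examples.*

### C. Consequences

For the hinge loss at any fixed accuracy below $0.48$, Theorems 2 and 3 place the optimal exponent of $d$, for large $B$, between
$$1-\exp(-\Omega(B^{2/5}))\qquad\text{and}\qquad1-\exp(-O(B^5)).$$
The exponent is therefore $1-\exp(-B^{\Theta(1)})$.

Theorem 2 also gives a sublinear tester that does not need the rotation invariance assumed in [9], [10].

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Under any unknown isotropic log-concave distribution, $Ad^{1-\delta}$ random examples suffice to distinguish labels given by a halfspace from labels on which every halfspace has error at least $\varepsilon$.*

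## V. Bounding the approximation factor for classification

### A. Performance metric

Now let $\mathcal Y=\{\pm1\}$ and
$$\mathrm{opt}=\inf_{w,b}\ \mathbb P\{y(\langle w,x\rangle+b)\le0\},$$
with no restriction on $w$ or $b$. Call $\hat R$ a *$(C,\varepsilon)$-approximation* if
$$\mathrm{opt}-\varepsilon\le\hat R\le C\cdot\mathrm{opt}+\varepsilon .$$
We run the tree procedure with the ramp loss $\min\{1,(1-ys)_+\}$, which dominates the classification loss.

### B. A one-dimensional inequality

Let $z\sim\mathcal N(0,1)$ and $r=\sqrt{2\ln2}$, so that $\phi(r)=\phi(0)/2$ and $C_*=1/(4Q(r))$. Define
$$\mu(t)=\mathbb E|z-t|,\qquad\beta=\frac{C_*\mu(0)}{r}\approx1.42,\qquad\lambda(t)=\frac1{\max\{\mu(t)/\beta,\ |t|\}}.$$

**Lemma 4.** *The function $\lambda$ takes values in $(0,2]$ and is 4-Lipschitz. The function $t\lambda(t)$ is continuous and nondecreasing, with limits $\pm1$ at $\pm\infty$. For every $t\in\mathbb R$ and every $y\in\{\pm1\}$ jointly distributed with $z$,*
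$$\frac{1+t\lambda(t)\,\mathbb Ey}{2}\ \le\ C_*\,\mathbb P\{y\ne\operatorname{sign}(z-t)\}+\frac{\lambda(t)}2\,\mathbb E[yz]. \tag{3}$$

The left side of (3) is the error of a randomized guess that ignores $z$. So either ignoring $z$ costs at most a factor $C_*$, or $y$ is correlated with $z$. In the second case a gradient step makes progress.

### C. Matching bounds

**Theorem 4** (Upper bound, classification). *Let $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq I$ for a known $\kappa$. Let the labels be arbitrary, and let $\varepsilon\in(0,1)$. There is $K\le\exp(\mathrm{poly}(\kappa/\varepsilon))$ such that the tree procedure returns a $(C_*,\varepsilon)$-approximation from $Ad^{1-1/K}$ examples.*

**Theorem 5** (Lower bound, classification). *Let $x\sim\mathcal N(0,I_d)$. Each of the following tasks needs more than $d/4$ examples:*

*(i) distinguishing $\mathrm{opt}\le1/(2C_*)$ from $\mathrm{opt}=1/2$;*

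*(ii) for any $p\in(0,1/2]$, distinguishing $\mathrm{opt}\le p/2$ from $\mathrm{opt}=p$.*

*In particular, a $(C,\varepsilon)$-approximation with $C<C_*$ and $\varepsilon<(1-C/C_*)/4$ needs more than $d/4$ examples.*

### D. Consequences

The factor $C_*$ is exactly the boundary between sublinear and linear sample size. The two theorems also describe tolerant testing, that is, distinguishing $\mathrm{opt}\le\varepsilon_1$ from $\mathrm{opt}\ge\varepsilon_2$ for constants $0<\varepsilon_1<\varepsilon_2\le1/2$. This takes $d^{1-\Omega(1)}$ examples if $\varepsilon_2>C_*\varepsilon_1$, and $\Omega(d)$ examples if $\varepsilon_2\le2\varepsilon_1$. Thus the critical ratio is located to within five percent at every error level.

## VI. Summary and discussion

We have shown that estimating the optimal risk is polynomially cheaper than learning for every convex Lipschitz loss, under a tail condition alone. We determined the form of the optimal exponent for the hinge loss. For classification error under Gaussian features, we determined the exact approximation factor that a sublinear sample allows.

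These results concern the dependence on $d$. The constant $A$ is very large, and we make no claim of practicality. The powers of $B$ in Theorems 2 and 3 do not match, and smooth losses may allow a much smaller $K$. The best exponent in Theorem 4, and the analogue of $C_*$ for log-concave features, also remain open.

## Appendix: Proofs

We begin with the general analysis of the procedure.

**Proof of Lemma 1.** Put $\gamma=1/(4eL)$. By (1) and $p!\ge(p/e)^p$,
$$\mathbb Ee^{2\gamma|\langle w,x\rangle|}\le\sum_{p\ge0}2^{-p}=2 .$$
Hence $\|e^{\gamma|\langle w,x\rangle+b|}\|_2\le\sqrt2\,e^{\gamma L}\le2$. It therefore suffices to achieve $|F(s)-P(s)|\le(\eta/4)e^{\gamma|s|}$ for all $s$. We make three approximations, each with error at most $(\eta/12)e^{\gamma|s|}$.

First, let $S=48L/(\eta\gamma^2)$. Extend $F$ from $[-S,S]$ by reflection to an $L$-Lipschitz function $F_1$ of period $4S$. For $|s|>S$,
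$$|F(s)-F_1(s)|\le2L|s|\le(\eta/12)\,\gamma^2s^2/2\le(\eta/12)e^{\gamma|s|}.$$

Second, Jackson's theorem approximates $F_1$ uniformly to within $O(LS/J)$ by a trigonometric polynomial of degree $J$. Take $J=O(LS/\eta)$. The result is a sum of terms $b_\omega e^{i\omega s}$ with $|\omega|=O(L/\eta)$. Each $|b_\omega|$ is at most the supremum of the sum, so $\sum|b_\omega|\le\mathrm{poly}(L/\eta)$.

Third, the map $\zeta\mapsto(4\gamma/\pi)\operatorname{artanh}\zeta$ sends the unit disc onto the strip $|\operatorname{Im}\omega|<\gamma$ and fixes $0$. Therefore
$$\exp\big(is(4\gamma/\pi)\operatorname{artanh}\zeta\big)=\sum_{k\ge0}p_k(s)\zeta^k,$$
where $p_k$ is a polynomial of degree at most $k$. Cauchy's estimate gives $|p_k(s)|\le e^{\gamma|s|}$ for real $s$. For real $\omega$ take $\zeta=\tanh(\pi\omega/(4\gamma))$. Then
$$1-|\zeta|\ge e^{-\pi|\omega|/(2\gamma)}\ge e^{-O(L^2/\eta)}.$$
Truncating the series at degree $D$ approximates $e^{i\omega s}$ to within $e^{\gamma|s|}|\zeta|^{D+1}/(1-|\zeta|)$. So $D=\exp(O(L^2/\eta))$ suffices for the whole sum. Let $P$ be the real part of the result. Its coefficients are bounded in terms of $L$ and $\eta$. ∎

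**Proof of Lemma 2.** If $m>d$, pad $x$ with zeros to dimension $m$. We may thus assume $\nu=d/m\ge1$, and must prove the bound $A\nu^K/d$.

Let $u_1,\dots,u_j$ be independent random vectors with means $\bar u_l$ and covariances $C_l$, where $\|\bar u_l\|\le A$ and $C_l\preceq(A\nu^{k_l}/d)I$. Put $k=\sum k_l$. Let $g=g(x,y)$ satisfy $\|g\|_4\le4$. For a fresh block, set
$$Z=\frac1m\sum_ig(x_i,y_i)\prod_l\langle u_l,x_i\rangle .$$
Independence gives $\mathbb EZ=\mathbb E[g\prod_l\langle\bar u_l,x\rangle]$. We claim that
$$\operatorname{Var}Z\le A\nu^{k+1}/d. \tag{4}$$

By Hölder's inequality and (1),
$$\mathbb E\operatorname{Var}(Z\mid u_1,\dots,u_j)\le\frac Am\prod_l\mathbb E\|u_l\|^2\le\frac{A\nu^k}m=\frac{A\nu^{k+1}}d .$$
Next, $\mathbb E[Z\mid u_1,\dots,u_j]-\mathbb EZ$ is the sum, over nonempty $S\subseteq\{1,\dots,j\}$, of
$$Z_S=\mathbb E_{x,y}\Big[g_S\prod_{l\in S}\langle u_l-\bar u_l,x\rangle\Big],\qquad g_S=g\prod_{l\notin S}\langle\bar u_l,x\rangle .$$
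Here $\|g_S\|_2\le A$.

If $S=\{l\}$, then $\mathbb EZ_S^2=h^\top C_lh$ with $h=\mathbb E[g_Sx]$, and $\|h\|\le2\|g_S\|_2$ by (1). So $\mathbb EZ_S^2\le A\nu^k/d$.

If $|S|=s\ge2$, let $(x',y')$ be an independent copy of $(x,y)$. Then
$$\mathbb EZ_S^2=\mathbb E\Big[g_S(x,y)\,g_S(x',y')\prod_{l\in S}x^\top C_lx'\Big]\le\|g_S\|_2^2\prod_{l\in S}\|x^\top C_lx'\|_{2s}.$$
For $p\ge2$, Minkowski's inequality and (1) bound the $L^p$ norm of $\|x'\|$ by $p\sqrt d$. Conditioning on $x'$ then gives $\|x^\top C_lx'\|_p\le p^2\sqrt d\,\|C_l\|_{\rm op}$. Hence $\mathbb EZ_S^2\le A\nu^kd^{-s/2}\le A\nu^k/d$. This proves (4).

Let $|\tau|$ be the number of nodes of $\tau$. Hölder's inequality and induction give $\|v_\tau\|\le A$. Applying (4) inductively with $g=\mathbf 1\{y=a\}\langle u,x\rangle$, for unit vectors $u$, gives
$$\mathbb E\hat v_\tau=v_\tau,\qquad C_\tau:=\operatorname{Cov}(\hat v_\tau)\preceq(A\nu^{|\tau|}/d)I .$$
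Applying it with $g=\mathbf 1\{y=a\}$ handles $\hat M_\tau$. Finally, $\hat G_{\tau\tau'}$ is unbiased by independence, and
$$\operatorname{Var}\hat G_{\tau\tau'}=v_\tau^\top C_{\tau'}v_\tau+v_{\tau'}^\top C_\tau v_{\tau'}+\operatorname{tr}(C_\tau C_{\tau'})\le A\nu^{|\tau|+|\tau'|}/d .\qquad∎$$

**Proof of Theorem 1.** Take $m=\lceil A_1d^{1-1/K}\rceil$ with $A_1\ge1$. By Lemma 2, each statistic has variance at most $A/A_1$. There is a constant number of statistics. On the set $|c|_1\le\Lambda_T$, $|b|\le B$, both $\hat R(c,b)$ and $\hat G(c)$ are linear in them with bounded coefficients. For large $A_1$, Chebyshev's inequality and a union bound show that, with probability at least $2/3$, both are uniformly within $\eta$ of their means.

On this event, every $c$ with $|c|_1\le\Lambda_T$ and $\|w_c\|\le B$ is feasible in (2). Conversely, every feasible $c$ has $\|w_c\|^2\le B^2+2\eta$, so $\|w_c\|\le B+\eta\le L$. Lemma 1 then gives $|\hat R(c,b)-R(w_c,b)|\le2\eta$, which proves the upper bound. By (1), $R$ is 1-Lipschitz in $w$. Hence $R(w_c,b)\ge R_B^*-\eta$ for feasible $(c,b)$, which proves the lower bound. ∎

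**Proof of Lemma 3.** Let $P_a$ now approximate $F(a,\cdot)$ as in Lemma 1, and put $w^+=w+\mathbb E[P_y(\langle w,x\rangle)x]$. By Cauchy–Schwarz and (1), the error in any unit direction is at most $(\eta/2)\cdot2$. Write $w=\sum c_\tau v_\tau$ and expand the powers of $\langle w,x\rangle$. This expresses $w^+-w$ as a combination of the $v_\tau$, $\tau\in\mathcal T_{k+1}$, whose coefficients have absolute sum at most $|\mathcal Y|H\Lambda_k^D$. ∎

We next turn to convex losses.

**Proof of Theorem 2.** Put $h=\varepsilon/9$, $\eta=h^2/B$, $T=\lceil B^2/h^2\rceil$ and $L=B+1$. Then $K=D^{T+1}\le\exp(O(B^5/\varepsilon^4))$.

Let $(w^*,b^*)$ attain $R_B^*$. Let $\ell_h(a,s)$ be the average of $\ell(a,s+b^*+t)$ over $t\in[-h,h]$. It is convex in $s$, and its derivative is bounded by $1$ and is $(1/h)$-Lipschitz. The convex function $f(w)=\mathbb E\ell_h(y,\langle w,x\rangle)$ satisfies $|f(w)-R(w,b^*)|\le h$ and $\|\nabla f\|\le1$.

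Start from $w_0=0$. Apply Lemma 3 to $w_k$ with $F=-h\,\partial_s\ell_h$, and let $w_{k+1}$ be the projection of $w_k^+$ onto the ball of radius $B$. This projection multiplies by a scalar in $(0,1]$, so $w_{k+1}\in U_{k+1}$. Convexity gives
$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-2h\big(f(w_k)-f(w^*)\big)+4B\eta+(h+\eta)^2 .$$
The last two terms total at most $8h^2$. Summing over $k<T$ yields an index $k$ with
$$f(w_k)-f(w^*)\le\frac{B^2}{2hT}+4h\le5h .$$
Thus $R(w_k,b^*)\le R_B^*+7h$, and Theorem 1 gives $|\hat R-R_B^*|\le9h$. ∎

**Proof of Corollary 1.** Apply Theorem 2 to $x/c_0$ with the hinge loss, $B=64c_0/\varepsilon^2$ and accuracy $\varepsilon/4$. If every halfspace has error at least $\varepsilon$, then $R_B^*\ge\varepsilon$.

Suppose instead that $y=\operatorname{sign}(\langle u,x\rangle-\theta)$ with $\|u\|=1$. A one-dimensional isotropic log-concave density is at most $1$ [21]. If $|\theta|\le8/\varepsilon$, the predictor $(8/\varepsilon)(\langle u,x\rangle-\theta)$ therefore has risk at most $\mathbb P\{|\langle u,x\rangle-\theta|\le\varepsilon/8\}\le\varepsilon/4$. Otherwise, by Chebyshev's inequality, one of the constant predictors $\pm1$ has risk at most $2/\theta^2\le\varepsilon/4$. So it suffices to compare $\hat R$ with $5\varepsilon/8$. ∎

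**Proof of Theorem 3.** *Step 1: construction.* Let $M=1000T$. Split $\mathbb R^d$ into $T$ blocks of dimension $N=\lfloor d/T\rfloor$, leaving any remaining coordinates zero. Draw independent uniform unit vectors $u_1,\dots,u_T$, one in each block.

Each example has a type $j\in\{0,\dots,T\}$. Every type $j\ge1$ has probability $4/M$, and type $0$ has the remaining probability $0.996$. Type $j$ uses the blocks $\{j,j+1\}\cap\{1,\dots,T\}$. We draw a vector $\tilde x$ that vanishes outside these blocks. Within them it is standard Gaussian orthogonally to the $u_l$. Independently, its *hidden coordinates* $\langle u_l,\tilde x\rangle$ are drawn as follows.

- For type $0$, the hidden coordinate is $z=1$.
- For $1\le j<T$, take a uniform sign $\zeta$. The pair $(z,z')$ equals $(M\zeta,M\zeta)$ with probability $1/(1+M^2)$, and $(\zeta,-\zeta)$ otherwise.
- For type $T$, the hidden coordinate is $z=0$ under hypothesis $\mathsf H_1$, and $z\sim\mathcal N(0,1)$ under $\mathsf H_0$.

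We then smooth each of the non-Gaussian laws. Add to each hidden coordinate independent symmetric noise with a $C^\infty$ density supported in $[-1/M,1/M]$. With probability $1/M$, replace all the hidden coordinates by independent standard Gaussians. The smoothed laws have three properties.

(a) Their densities $p_j$ relative to the standard Gaussian are smooth, at least $1/M$, and constant outside a compact set.

(b) For $j\ge1$ the hidden coordinates have mean zero. For $1\le j<T$ we also have $\mathbb E[zz']=0$.

(c) Each hidden coordinate is within $5/M$ in $L^1$ of its nominal value $1$, $\zeta$, $-\zeta$ or $0$.

Finally, draw an independent uniform label $y$. Set $x=y\tilde x/(3M^2)$ for type $0$, and $x=y\tilde x/(3M)$ otherwise. For a unit vector $v$ we have $\|\langle v,\tilde x\rangle\|_p\le\sqrt2(M+1)+\sqrt p\le3Mp$, so (1) holds.

*Step 2: the risks.* By Jensen's inequality, the risk does not increase if we set $b=0$ and project $w$ onto the span of the $u_l$. So write $w=3M^2\sum_la_lu_l$. Type $0$ contributes $0.996\,\mathbb E(1-a_1z)_+$ to the risk. Type $j\ge1$ contributes $(4/M)\,\mathbb E(1-Ms_j)_+$, where $s_j=a_jz+a_{j+1}z'$ for $j<T$ and $s_T=a_Tz$. Since $s_j$ has mean zero, this contribution lies between $2\mathbb E|s_j|$ and $2\mathbb E|s_j|+4/M$.

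Under $\mathsf H_1$, take all $a_l=1$. Then $\|w\|=3M^2\sqrt T\le B$. By (c), the risk is at most $5/M+24T/M\le0.03$.

Under $\mathsf H_0$, put $S=\sum_{j<T}|a_j-a_{j+1}|+|a_T|$, so that every $|a_l|\le S$. Type $0$ has $\mathbb Ez\in[0,1]$ and so contributes at least $0.996-S$. By (c), the other types together contribute at least
$$2\sum_{j=1}^{T-1}\big(|a_j-a_{j+1}|-10S/M\big)+2\sqrt{2/\pi}\,|a_T|\ \ge\ 1.5\,S .$$
Hence $R_B^*\ge0.99$.

*Step 3: posterior overlaps.* Let $\delta=2^{-T}$ and $n\le d^{1-\delta}$. Reveal the types, and condition on the types and labels. The data are then the vectors $\tilde x_i$. Given $u=(u_1,\dots,u_T)$, such a vector has density $p(u,\tilde x)$ relative to the standard Gaussian on its blocks, namely the appropriate $p_j$ evaluated at its hidden coordinates.

Consider, under $\mathsf H_1$, any list of at most $n$ examples with prescribed types. Let $u'$ be a fresh draw from the posterior of $u$, and put $\rho_l=\langle u_l,u_l'\rangle$. We show that
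$$\mathbb E\rho_T^2\le A/d. \tag{5}$$
In this step, constants may depend on $T$ and on an even integer $q\ge2$.

For smooth $f$ on the unit sphere of $\mathbb R^N$ and a fixed vector $v'$, integration by parts gives
$$(N-1)\int f(v)\langle v,v'\rangle\,dv=\int\big\langle\nabla f(v),\,v'-\langle v,v'\rangle v\big\rangle\,dv .$$
Apply this in the variable $u_l$, with $v'=u_l'$ and with $f$ equal to $\rho_l^{q-1}$ times the likelihood. We obtain
$$(N-1)\,\mathbb E\rho_l^q\le(q-1)\,\mathbb E\rho_l^{q-2}+\sum_i\mathbb E\Big[\rho_l^{q-1}\,\frac{\partial_lp(u,\tilde x_i)}{p(u,\tilde x_i)}\,\langle\tilde x_i,u_l'-\rho_lu_l\rangle\Big]. \tag{6}$$
The sum runs over the examples that use block $l$, and $\partial_l$ differentiates in the hidden coordinate of that block.

Fix one such example $i$. Let $\mathbb E_-$ refer to the same experiment without it, and let $\mathbb E''$ average over a further posterior draw $u''$ in that experiment. By Bayes' rule, the $i$th term of (6) equals $\mathbb E_-[\rho_l^{q-1}J]$, where, for a standard Gaussian vector $\xi$,
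$$J=\mathbb E_\xi\big[\partial_lp(u,\xi)\,\langle\xi,u_l'-\rho_lu_l\rangle\,\Psi(\xi)\big],\qquad\Psi(\xi)=\frac{p(u',\xi)}{\mathbb E''p(u'',\xi)} .$$
By (a), $|J|\le A$. The joint law of $u$, $u'$ and the other examples under $\mathbb E$ has density $\mathbb E_\xi[p(u,\xi)\Psi(\xi)]\in[1/A,A]$ relative to their law under $\mathbb E_-$. Moments of the overlaps in the two experiments are therefore comparable.

Suppose now that the example has type $j\ge1$, and let $k=l\pm1$ be its other block. For type $T$ there is no other block, and the terms involving $k$ are omitted. Put
$$\bar\rho_l=\big(\rho_l^2+\mathbb E''\langle u_l,u_l''\rangle^2\big)^{1/2}.$$
Write $z_l=\langle\xi,u_l\rangle$ and $z_k=\langle\xi,u_k\rangle$, and fix the component of $\xi$ orthogonal to $u_l$ and $u_k$. This fixes the factor $\langle\xi,u_l'-\rho_lu_l\rangle$. By (a) and the chain rule, $|\partial\Psi/\partial z_l|\le A\bar\rho_l$ and $|\partial^2\Psi/\partial z_k^2|\le A\bar\rho_k^2$. So $\Psi$ is within $A(|z_l|\bar\rho_l+z_k^2\bar\rho_k^2)$ of an affine function of $z_k$ alone.

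Gaussian integration by parts and (b) give
$$\mathbb E_\xi[\partial_lp]=\mathbb E_\xi[z_lp]=0,\qquad\mathbb E_\xi[z_k\partial_lp]=\mathbb E_\xi[z_kz_lp]=0 .$$
The affine function therefore contributes nothing to $J$, and
$$|J|\le A(\bar\rho_l+\bar\rho_k^2).$$
Under $\mathbb E_-$, the pairs $(u,u')$ and $(u,u'')$ have the same law. By the inequalities of Jensen and Hölder, the $i$th term of (6) is at most
$$A\|\rho_l\|_q^{q-1}\big(\|\rho_l\|_q+\|\rho_k\|_{2q}^2\big). \tag{7}$$

Let $m_l(q)=\max_{k\ge l}\|\rho_k\|_q$. Divide (6) by $\|\rho_l\|_q^{q-2}$ and solve the resulting quadratic inequality. The bound $|J|\le A$ gives
$$m_1(q)\le A(d^{-1/2}+d^{-\delta}).$$
Blocks $l\ge2$ are not used by type $0$, so (7) applies to all their terms. Since $n/d\to0$, the first summand in (7) can be absorbed into the left side of (6). This gives
$$m_l(q)\le A\big(d^{-1/2}+d^{-\delta}\,m_{l-1}(2q)^2\big),\qquad l\ge2 .$$
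By induction on $l$, for every even $q$,
$$m_l(q)\le A\big(d^{-1/2}+d^{-(2^l-1)\delta}\big).$$
As $(2^T-1)\delta\ge1/2$, this proves (5).

*Step 4: indistinguishability.* List the examples of type $T$ last. The other examples have the same joint law under both hypotheses. Under $\mathsf H_0$, each example of type $T$ is standard Gaussian given the past. Under $\mathsf H_1$, its conditional density is the posterior mean of $p_T(\langle u_T,\cdot\rangle)$.

Let $\hat p_k$ be the orthonormal Hermite coefficients of $p_T$. Then $\hat p_0=1$, and $\hat p_1=0$ by (b). Two independent posterior draws have the same law as $(u,u')$. Hence the expected conditional $\chi^2$ divergence is
$$\mathbb E\sum_{k\ge2}\hat p_k^2\rho_T^k\le A\,\mathbb E\rho_T^2\le A/d .$$
By the chain rule, the Kullback–Leibler divergence between the two laws of the sample is at most $An/d\to0$. So no test succeeds with probability $2/3$ under both hypotheses. ∎

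The remaining proofs concern classification error.

**Proof of Lemma 4.** Let $\psi(t)=\mathbb E(z-t)_+=\phi(t)-tQ(t)$. The function $\mu$ is even and 1-Lipschitz, has its unique minimum at $0$, and satisfies $\mu(t)=t+2\psi(t)$. Since $\beta>1$, the function $1/\lambda$ is 1-Lipschitz. It is at least $r/C_*>1/2$. Hence $\lambda\le2$ and $\lambda$ is 4-Lipschitz.

On $(0,\infty)$ the ratio $\mu(t)/t$ decreases from $\infty$ to $1$. So there is a unique $t_1>0$ with $\mu(t_1)=\beta t_1$. The odd function $t\lambda(t)$ increases on $[0,t_1]$ and equals $1$ afterwards.

Let $W=|z-t|$, and let $E$ be the event $y\ne\operatorname{sign}(z-t)$. Then $\mathbb E[y(z-t)]=\mu(t)-2\mathbb E[W\mathbf 1_E]$. With $\lambda=\lambda(t)$, the left side of (3) minus its right side equals
$$\tfrac12-\tfrac12\lambda\mu(t)+\mathbb E[(\lambda W-C_*)\mathbf 1_E].$$
This is at most
$$\Gamma(t,\lambda):=\tfrac12-\tfrac12\lambda\mu(t)+\mathbb E(\lambda W-C_*)_+ .$$
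We show that $\Gamma(t,\lambda(t))\le0$. By symmetry we may take $t\ge0$.

*Case $t=0$.* Here $\lambda=C_*/r$, and
$$\Gamma=\tfrac12-\lambda\phi(0)+2\lambda\big(\phi(r)-rQ(r)\big)=\tfrac12-2C_*Q(r)=0 .$$

*Case $0<t\le t_1$.* Here $\lambda=\beta/\mu(t)$. Let $f_t$ be the density of $W/\mu(t)$ on $[0,\infty)$, and let $h(s)=(\beta s-C_*)_+$. Then $\Gamma=\frac12-\frac\beta2+\int hf_t$, so it suffices to show $\int hf_t\le\int hf_0$. We use the crossing argument of [23]. Up to an additive constant,
$$\ln\frac{f_t(s)}{f_0(s)}=-\frac{\mu(t)^2-\mu(0)^2}{2}\,s^2+\ln\cosh\big(t\mu(t)s\big).$$
This is concave as a function of $s^2$ and tends to $-\infty$. Thus $\{f_t>f_0\}$ is a nonempty bounded interval. Let $h_0$ be the affine function that agrees with $h$ at the endpoints of this interval. Convexity of $h$ gives $(h-h_0)(f_t-f_0)\le0$ everywhere. Both densities have mean $1$, so $\int h_0(f_t-f_0)=0$. The claim follows.

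*Case $t\ge t_1$.* Here $\lambda=1/t$, and
$$t\,\Gamma(t,1/t)=\psi\big((C_*-1)t\big)+\psi\big((C_*+1)t\big)-\psi(t).$$
By the previous case, this is nonpositive at $t_1$. The function $\psi$ is decreasing. It is also log-concave, being an iterated tail integral of $\phi$. Hence $-\psi'/\psi$ is positive and nondecreasing. It follows that $\psi(kt)/\psi(t)$ is nonincreasing in $t>0$ for every $k\ge1$. Since $C_*-1>1$, the expression stays nonpositive for all $t\ge t_1$. ∎

**Proof of Theorem 4.** For $\varepsilon\le1/2$ we obtain a $(C_*,5\varepsilon)$-approximation, which suffices after rescaling $\varepsilon$. Use the ramp loss with
$$B=\sqrt\kappa/\varepsilon^2,\qquad L=10\kappa/\varepsilon^3,\qquad T=\lceil10\kappa/\varepsilon^4\rceil,\qquad\eta=T^{-1/2}.$$
Then $\eta\le\varepsilon^2/\sqrt\kappa$ and $3\sqrt T\le L$. Theorem 1 gives $\hat R\ge\mathrm{opt}-3\varepsilon$.

Write $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$. Fix any halfspace $\operatorname{sign}(\langle w^*,x\rangle-b^*)$ with $\|w^*\|_\Sigma=1$, and let $e^*$ be its error. Then $\|w^*\|\le\sqrt\kappa$, and the infimum of $e^*$ over such halfspaces is $\mathrm{opt}$. Let $\mathrm{err}(w)$ be the infimum of the errors of halfspaces with normal $\pm w$ and of the two constant classifiers. Call $w$ *bad* if $\mathrm{err}(w)>C_*e^*+\varepsilon$.

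*Step 1: a bad vector admits progress.* Let $w$ be bad. Decompose
$$\langle w^*,x\rangle=\alpha\langle w,x\rangle+\sigma z,$$
where $z$ is standard normal and independent of $\langle w,x\rangle$, $\sigma\ge0$, and $\alpha^2\|w\|_\Sigma^2+\sigma^2=1$. If $w=0$, take $\alpha=0$.

If $\sigma<\varepsilon$, dropping the term $\sigma z$ changes the halfspace with probability at most $\sigma\,\mathbb E|z|/\sqrt{2\pi(1-\sigma^2)}\le\varepsilon$. Then $w$ would not be bad. Hence $\sigma\ge\varepsilon$.

Put $t=(b^*-\alpha\langle w,x\rangle)/\sigma$, so that the fixed halfspace is $\operatorname{sign}(z-t)$. By Lemma 4, $s\mapsto(1+s\lambda(s))/2$ is a continuous distribution function. Let $\theta$ be an independent random variable with this distribution. For each value of $\theta$, the classifier $\operatorname{sign}(\theta-t)$ is among those defining $\mathrm{err}(w)$. Its error, averaged over $\theta$, is $\mathbb E[1+t\lambda(t)y]/2$. Applying (3) conditionally on $\langle w,x\rangle$ gives
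$$\mathrm{err}(w)\le C_*e^*+\tfrac12\,\mathbb E[\lambda(t)yz].$$
Since $w$ is bad, $\mathbb E[\lambda(t)yz]>2\varepsilon$.

Let $\xi\langle w,x\rangle$ be the $L^2$ projection of $y\lambda(t)$ onto $\langle w,x\rangle$, with $\xi=0$ if $w=0$. Define
$$F(a,s)=a\,\lambda\big((b^*-\alpha s)/\sigma\big)-\xi s,\qquad g=\mathbb E[F(y,\langle w,x\rangle)\,x].$$
The variable $F(y,\langle w,x\rangle)$ is orthogonal to $\langle w,x\rangle$ and has $L^2$ norm at most $2$. Therefore
$$\langle g,w\rangle=0,\qquad\|g\|\le2,\qquad\langle g,w^*\rangle=\sigma\,\mathbb E[\lambda(t)yz]\ge2\varepsilon^2 . \tag{8}$$
Also $|F(a,0)|\le2$. If $w=0$, then $F(a,\cdot)$ is constant. Otherwise its Lipschitz constant is at most $4|\alpha|/\sigma+|\xi|\le6/(\varepsilon\|w\|_\Sigma)$.

*Step 2: iteration.* We follow the perceptron argument [24]. Start from $w_0=0$. While $w_k$ is bad, apply Lemma 3 with the function $F$ of Step 1 and put $w_{k+1}=w_k^+$. We claim that, for the indices $k\le T$ so reached,
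$$w_k\in U_k,\qquad\langle w_k,w^*\rangle\ge k\varepsilon^2,\qquad\|w_k\|\le2\sqrt k+k\eta\le3\sqrt T .$$
For $k\ge1$, the second property gives $\|w_k\|_\Sigma\ge\varepsilon^2/\kappa$. So $F(a,\cdot)$ is regular and Lemma 3 applies. By (8), the inner product with $w^*$ grows by at least $2\varepsilon^2-\eta\sqrt\kappa\ge\varepsilon^2$, and $\|w_{k+1}\|\le(\|w_k\|^2+4)^{1/2}+\eta$. This proves the claim by induction.

Reaching $k=T$ would give $T\varepsilon^2\le3\sqrt{T\kappa}$, contrary to the choice of $T$. Hence some $w_k$ with $k<T$ is not bad.

*Step 3: passing to the ramp loss.* A constant classifier is realized by $w=0$ and $b=\pm1$, with ramp risk equal to its error. Any other classifier defining $\mathrm{err}(w_k)$ has the form $\operatorname{sign}(\pm\langle w_k,x\rangle/\|w_k\|_\Sigma-\theta)$. Clipping $\theta$ to $[-1/\varepsilon,1/\varepsilon]$ adds at most $Q(1/\varepsilon)\le\varepsilon$ to its error. Now take
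$$w=\pm\frac{w_k}{\varepsilon\|w_k\|_\Sigma},\qquad b=-\frac\theta\varepsilon .$$
The ramp risk exceeds the error by at most $\mathbb P\{|\langle w,x\rangle+b|\le1\}\le\varepsilon$. Moreover, $\|w\|\le B$ and $|b|\le B$. The scaling factor is at most $\kappa/\varepsilon^3\le L$, so $w\in U_T$.

The minimum in Theorem 1 is thus at most $C_*e^*+3\varepsilon$. Taking the infimum over the fixed halfspace gives $\hat R\le C_*\mathrm{opt}+5\varepsilon$. ∎

**Proof of Theorem 5.** Let $h:\mathbb R\to\{\pm1\}$ satisfy $\mathbb E[zh(z)]=0$, and suppose $p=\mathbb P\{h(z)=1\}\in(0,1/2]$. Under $P_u$, let $y=h(\langle u,x\rangle)$ for a unit vector $u$. Under $P_0$, let $y$ be independent of $x$ with $\mathbb P\{y=1\}=p$, so that $\mathrm{opt}=p$.

The one-example likelihood ratio is $L_u(x,y)=\mathbf 1\{y=h(\langle u,x\rangle)\}/P_0(y)$. With $\rho=\langle u,u'\rangle$, a direct computation gives
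$$\mathbb E_0[L_uL_{u'}]=1+\operatorname{Corr}\big(h(\langle u,x\rangle),\,h(\langle u',x\rangle)\big)\le1+\rho^2 .$$
The inequality holds because the first Hermite coefficient of $h$ vanishes.

For independent uniform $u$ and $u'$, we have $\mathbb E\rho^{2j}\le(2j-1)!!/d^j$. Hence, for $n\le d/4$,
$$1+\chi^2\big(\mathbb E_uP_u^{\otimes n}\,\big\|\,P_0^{\otimes n}\big)\le\mathbb Ee^{n\rho^2}\le(1-2n/d)^{-1/2}\le\sqrt2 .$$
The total variation distance is at most $\frac12(\sqrt2-1)^{1/2}<1/3$. So no test succeeds with probability $2/3$ under both hypotheses.

For (i), take $h(z)=\operatorname{sign}(z)\operatorname{sign}(r-|z|)$. Then $p=1/2$ and $\mathbb E[zh(z)]=2\phi(0)-4\phi(r)=0$. Under $P_u$, the halfspace $\operatorname{sign}\langle u,x\rangle$ has error $2Q(r)=1/(2C_*)$.

For (ii), take $h(z)=\operatorname{sign}(|z|-t)$ with $2Q(t)=p$. This function is even, so $\mathbb E[zh(z)]=0$. Under $P_u$, the halfspace $\operatorname{sign}(\langle u,x\rangle-t)$ has error $p/2$.

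Finally, a $(C,\varepsilon)$-approximation solves task (i) whenever $C/(2C_*)+\varepsilon<1/2-\varepsilon$. ∎
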